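\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{The Asymptotically Exact Number of Users for Mean Estimation\\ under User-Level Local Differential Privacy}
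\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean estimation is the basic task under user-level local differential privacy (LDP), where each user protects $m$ samples at once. Existing results describe its cost up to logarithmic or constant factors, and they locate its phase transition only up to a constant. We determine the cost exactly in high dimension. For distributions on the unit ball of $\mathbb{R}^d$, the number of users necessary and sufficient for mean squared error $r$ is
$(1+o(1))\,d\,\Psi_\epsilon\big(\frac12\ln\frac1r,\frac1{mr}\big)$,
where $\Psi_\epsilon$ is given by an explicit optimization over distributions on $[0,1]$. This holds as $d\to\infty$ and $r\to0$ at arbitrary relative speeds, uniformly over all $m$ and all bounded $\epsilon$. For small $\epsilon$ the formula becomes $\frac{d}{\epsilon^2}\big(4\ln\frac1r+\frac{2\pi}{mr}\big)$. It gives the exact position of the phase transition. It also shows that, far beyond the transition, $n$ users are worth $nm$ item-level users including the leading constant. For large enough $m$ the same formula holds for $\ell_\infty$ support and for heavy tails.
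\end{abstract}

\section{Introduction}

In federated data collection a person usually contributes many records, and privacy should cover all of them. User-level LDP expresses this requirement without a trusted server. With $n$ users and $m$ samples each, the main statistical question is whether the data are as useful as $nm$ separately privatized samples.

Zhao et al.\ \cite{zhao} answered this up to a logarithm. For the mean of a distribution on the unit ball they obtained the mean squared error $O\big(\frac1{nm}(1+\frac{d\ln n}{\epsilon^2\wedge\epsilon})\big)$, provided that $n(\epsilon^2\wedge1)\gtrsim d\ln m$, and they listed this condition as a limitation. Kent, Berrett and Yu \cite{kent} showed that some such condition is needed: even for $m=\infty$ the risk is $e^{-\Theta(n(\epsilon^2\wedge\epsilon)/d)}$. Thus the risk has an exponential phase and a polynomial phase. To our knowledge, neither the exponent in the first, nor the constant in the second, nor the point where they meet has been determined.

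We find all three from one formula. As $d\to\infty$ and $r\to0$, the least number of users that allows mean squared error $r$ is
\begin{equation}\label{eq:main}
n^*(r)=(1+o(1))\,d\,\Psi_\epsilon\left(\frac12\ln\frac1r,\ \frac1{mr}\right),
\end{equation}
with $\Psi_\epsilon$ defined in \eqref{eq:psi}. The two arguments are two demands on the messages. They must carry enough Shannon information to describe the mean, and enough Fisher information to average out the sampling noise. One message can carry at most $C_\epsilon$ of the first kind and at most $J_\epsilon$ of the second, and $\Psi_\epsilon$ records the exact trade-off. Table \ref{tab:comp} compares the consequences with earlier results.

\begin{table}[t]
\small\centering
\caption{Mean estimation on the unit ball with bounded $\epsilon$. The last column assumes $d\to\infty$ and $n\epsilon^2/d\to\infty$, and each of its entries has a matching lower bound.}\label{tab:comp}
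\begin{tabular}{lll}
\toprule
 & Earlier work & This paper\\
\midrule
Risk with few users & $e^{-\Theta(n\epsilon^2/d)}$ \cite{kent} & $e^{-(1+o(1))2nC_\epsilon/d}$\\[2pt]
Users at the transition & $\Theta(d\ln m/\epsilon^2)$ \cite{zhao,kent} & $(1+o(1))\,d\ln m/(2C_\epsilon)$\\[2pt]
Risk with many users & $\tilde\Theta(d/(nm\epsilon^2))$ \cite{zhao,kent}; see also \cite{als} & $(1+o(1))\,d/(nmJ_\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We give a two-stage estimator for all $n,m,d,\epsilon$ that stops partial sums instead of clipping them. It removes the logarithmic factors and the condition on $n$ from the bounds of \cite{zhao} for bounded support and for a bounded moment of the norm (Theorems \ref{thm:ub} and \ref{thm:lb}).
\item We construct protocols that attain \eqref{eq:main} (Theorem \ref{thm:sharpub}). Each user adds up her samples along mutually orthogonal increments. Near the transition, a single message locates one block of coordinates while refining another.
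\item We prove that no sequentially interactive protocol does better (Theorem \ref{thm:sharplb}). The proof bounds Shannon and Fisher information through the same distribution on $[0,1]$.
\end{itemize}

\section{Related Work}

\textbf{Item-level DP.} The order of the minimax risk for $m=1$ was found in \cite{djw,bhowmick,dr}. Asi, Feldman and Talwar \cite{aft} proved that PrivUnit \cite{bhowmick} is exactly optimal among unbiased non-interactive protocols, and introduced a Gaussian version, PrivUnitG. The vector part of our randomizer is PrivUnitG, and $J_\epsilon$ is its efficiency in high dimension. Two-level channels were shown to be extremal in \cite{kov}. The expression for $C_\epsilon$ appears in \cite{ddr} as the largest divergence of a bounded-range mechanism. Our use of Fisher information with the van Trees inequality follows \cite{bco}.

\textbf{User-level DP.} Locating the mean and then refining it is the standard approach in the central model \cite{levy}; see \cite{lowy} for recent results with heavy tails. Local versions appear in \cite{girgis,bs,zhao,kent}, and \cite{pla} treats unequal sample sizes. Acharya, Liu and Sun \cite{als} obtained order-optimal rates without a logarithm for Bernoulli and discrete distributions, given enough users. Their coin estimator extends to bounded coordinates by randomized rounding, so the absence of a logarithm for bounded data is not our main novelty. The main result is \eqref{eq:main}, which improves on the closest works \cite{zhao,kent,als} by matching the constants through both phases.

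\textbf{Distributed estimation and coding.} A logarithmic cost added to an inverse-error cost is familiar from the Gaussian CEO problem \cite{oohama} and from Gaussian estimation with limited communication \cite{cw}. We locate the mean by random coding on top of the locality-sensitive hash of \cite{datar}. Related quantizers are used in \cite{boufounos,miao}. The scheduling of blocks borrows the idea of block Markov coding \cite{ceg}.

\section{Preliminaries}\label{sec:pre}

User $i\in\{1,\ldots,n\}$ holds $\bX_{i1},\ldots,\bX_{im}\in\mathbb{R}^d$. All samples are i.i.d.\ with mean $\mu$, and $\bY_i$ denotes the average of the samples of user $i$. We use the sequentially interactive model of \cite{zhao,kent}.

\begin{defi}\label{def:dp}
The users release messages $\bZ_1,\ldots,\bZ_n$ in turn, with values in standard Borel spaces. The law of $\bZ_i$ depends on the samples of user $i$ and on $\bZ_{1:i-1}$. The protocol is user-level $\epsilon$-LDP if, for every $i$ and every history, replacing all samples of user $i$ changes the probability of any event concerning $\bZ_i$ by a factor of at most $e^\epsilon$.
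\end{defi}

Public randomness can be attached to a message at no privacy cost. We consider three classes $\mathcal P_\infty\subset\mathcal P_2\subset\mathcal T_p$, defined respectively by
\[
\norm{\bX}_\infty\le d^{-1/2},\qquad \norm{\bX}\le1,\qquad \E\norm{\bX}^p\le1\quad(p\ge2),
\]
where $\norm\cdot$ is the Euclidean norm. Other radii follow by scaling. Let $R_n(\mathcal P)$ be the infimum of $\sup_{\mathcal P}\E\norm{\hat\mu-\mu}^2$ over all such protocols and all estimators. Let $n^*(r,\mathcal P)$ be the least $n$ for which some protocol has worst-case risk at most $r$.

We now define $\Psi_\epsilon$. Put $\kappa=e^\epsilon-1$. Let $G$ be standard normal with density $\phi$, and define $t_a\in[-\infty,\infty]$ by $\Prob(G\ge t_a)=a$. For a distribution $Q$ on $[0,1]$ and $A\sim Q$, let
\[
\alpha(a)=\frac{\kappa\phi(t_a)}{1+\kappa a},\qquad
H(Q)=\E\ln(1+\kappa A)+\ln\E\frac1{1+\kappa A},\qquad
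F(Q)=\E\,\alpha(A)^2 .
\]
The functional $H$ is nonnegative and concave, $F$ is linear, and both are weakly continuous. For $x,y>0$, set
\begin{equation}\label{eq:psi}
\Psi_\epsilon(x,y)=\inf_Q\ \max\left\{\frac{x}{H(Q)},\ \frac{y}{F(Q)}\right\}.
\end{equation}

\begin{prop}\label{prop:facts}
Let $\gamma=\epsilon/(1-e^{-\epsilon})$, and let $t_*$ be the unique solution of $t=\kappa\,\E(G-t)_+$.

(1) $\max_QH=C_\epsilon:=\gamma-1-\ln\gamma$ and $\max_QF=J_\epsilon:=t_*^2$. The second maximum is attained by the point mass at $a_*=\Prob(G\ge t_*)$. Always $C_\epsilon\le\epsilon^2\wedge\epsilon\lesssim J_\epsilon$, and for bounded $\epsilon$ both constants are of order $\epsilon^2$.

(2) $(x/C_\epsilon)\vee(y/J_\epsilon)\le\Psi_\epsilon(x,y)\le x/C_\epsilon+y/J_\epsilon$.

(3) As $\epsilon\to0$, $\Psi_\epsilon(x,y)=(1+O(\epsilon))(8x+2\pi y)/\epsilon^2$ uniformly in $x,y$. For every sufficiently small $\epsilon>0$, the upper bound in (2) is strict.
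\end{prop}

The proof is in Appendix \ref{sec:aux}. At $\epsilon=1$, for example, $C_\epsilon\approx0.123$ and $J_\epsilon\approx0.158$. The upper bound in (2) is the cost of assigning each user either to locating or to refining. By (3), such a division does not attain \eqref{eq:main} in general.

Throughout, $\wedge$ and $\vee$ denote minimum and maximum, and $\epsilon_k=\epsilon^2\wedge\epsilon\wedge k$. The letter $c$ denotes a positive absolute constant. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

\section{Mean Estimation}

We first describe a randomizer and a way to locate the mean with it. These give an estimator of the optimal order, which then serves as a subroutine in the exact protocol. Subroutines are stated in dimension $k$ for samples that satisfy
\begin{equation}\label{eq:class}
\E\norm{\bX}^2\le1,\qquad \norm{\bX}\le D,\qquad D\ge1 .
\end{equation}
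Every user replaces samples of norm above $D$ by zero, so privacy never depends on the distribution.

\subsection{Randomizer and Localization}

\textbf{Randomizer.} A \emph{profile} is a list $a_0,\ldots,a_{L-1}\in[0,1]$ indexed by $\mathbb Z_L$. Let $\bar a$ be its average and $q(l)=(1+\kappa a_l)/(1+\kappa\bar a)$. The input is a symbol $v\in\mathbb Z_L$ and a vector $\bu$ with $\norm\bu\le1$. The user proceeds as follows.
\begin{enumerate}
\item Draw a unit vector $\tilde\bu$ with mean $\bu$, by giving $\bu/\norm\bu$ a random sign. Use any fixed direction if $\bu=0$.
\item Independently draw $N\in\mathbb Z_L$ with $\Prob(N=l)=q(l)/L$.
\item Draw $\bg$ with density $[1+\kappa\one(\ip{\bg}{\tilde\bu}\ge t_{a_N})]/(1+\kappa a_N)$ relative to $\mathcal N(0,\mathbf I)$.
\item Release $\mathcal R(v,\bu)=(v+N,\bg)$.
\end{enumerate}
The pair is $\epsilon$-LDP as a whole (Lemma \ref{lem:rand}). For a profile, $H$ and $F$ denote the values of the two functionals at the law of $a_N$. The first output passes $v$ through a channel of capacity $H$. A server that later learns $v$ also learns $N$, and then $\alpha(a_N)\bg/F$ is an unbiased estimate of $\bu$ with variance about $k/F$.

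\textbf{Localization.} Suppose $\mu$ lies in a known set $\mathcal K$, which is contained both in the unit ball and in some ball of radius $\Delta_0$. Fix $\sigma>0$ and $0<\beta\le1/2$. Each report uses a fresh public hash
\[
v(\mathbf y)=h\big(\lfloor\beta\ip{\bw}{\mathbf y}/\sigma+U\rfloor\big),
\]
where $\bw\sim\mathcal N(0,\mathbf I)$, $U$ is uniform on $[0,1]$, and $h:\mathbb Z\to\mathbb Z_L$ is a uniformly random function. The user feeds the hash of her average to $\mathcal R$, so the server sees $z=v(\bY)+N$. The server takes a maximal $\sigma$-separated subset $\mathcal K_\sigma$ of $\mathcal K$ and, summing over reports, outputs
\begin{equation}\label{eq:decode}
\hat\bc=\arg\max_{\theta\in\mathcal K_\sigma}\ \sum_i\ln q\big(z_i-v_i(\theta)\big).
\end{equation}

\subsection{Optimal Order in Every Dimension}

The factor $\ln n$ in \cite{zhao} comes from a clipping interval that must be wide enough to make the bias negligible. In Algorithm \ref{alg:two} a user instead stops adding samples once her partial sum leaves a ball. By Wald's identity, this only multiplies the mean by a scalar, and the scalar can be estimated too.

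\begin{algorithm}[h]
\caption{Two-stage estimation in dimension $k$}\label{alg:two}
\textbf{Input:} $n$ users with $m$ samples each; $\mathcal K$, $\Delta_0$, $D$, $\epsilon$\\
\textbf{Parameters:} $\beta=\frac1{240}$, \ $\sigma=\sqrt{2/(\beta m)}\vee(D/m)\vee\Delta_0e^{-n\epsilon_k/(240k)}$, \ $\Delta=2\sigma/\beta^2$
\begin{algorithmic}[1]
\STATE Each of $\lfloor n/2\rfloor$ users sends $\ell=1\vee\lfloor\epsilon\wedge k\rfloor$ localization reports, with profile $(0,1)$ and privacy level $\epsilon\wedge1$. Compute $\hat\bc$ by \eqref{eq:decode}.
\STATE Each remaining user sets $\bS_j=\sum_{l\le j}(\bX_l-\hat\bc)$ and $\tau=m\wedge\min\{j:\norm{\bS_j}>3m\Delta\}$.
\STATE She forms $\bV=(\bS_\tau/(m\Delta),\tau/m)\in\mathbb R^{k+1}$ and releases $\mathcal R(0,\bV/6)$, with profile $(a_*)$ and level $\epsilon$.
\STATE Let $(\hat{\mathbf v},\hat\varrho)$ be the average of the vectors $6\bg/\sqrt{J_\epsilon}$.
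\STATE \textbf{Return} $\tilde\mu=\hat\bc+\Delta\hat{\mathbf v}/(\hat\varrho\vee\frac12)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ub}
For all $n,m,d\ge1$, $\epsilon>0$ and $p\ge2$,
\[
R_n(\mathcal P_2)\lesssim\frac{d}{nm\epsilon_d}+e^{-cn\epsilon_d/d},\qquad
R_n(\mathcal T_p)\lesssim\frac{d}{nm\epsilon_d}+\left(\frac{d}{nm^2\epsilon_d}\right)^{1-1/p}+e^{-cn\epsilon_d/d}.
\]
\end{thm}

The proof is in Appendix \ref{sec:two}. The exponential term is absorbed by the first term once $n\epsilon_d\ge(2/c)\,d\ln m$. For $\epsilon>1$ this is weaker than the condition of \cite{zhao} by a factor of order $\epsilon\wedge d$.

\begin{thm}\label{thm:lb}
For all $n,m,d\ge1$ and $\epsilon>0$,
\[
R_n(\mathcal P_\infty)\gtrsim\left(1\wedge\frac{d}{nm(\epsilon^2\wedge\epsilon)}\right)+e^{-2nC_\epsilon/d}.
\]
\end{thm}

The proof is in Appendix \ref{sec:lower}. Since the risk never exceeds one, the two theorems match on both bounded classes whenever $\epsilon\le d$, up to constant factors and the constant in the exponent. We next close both gaps for bounded $\epsilon$.

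\subsection{Exact Constants in High Dimension}

\begin{ass}\label{ass:regime}
The parameters $(d,r,m,\epsilon)$ vary along a sequence with $d\to\infty$, $r\to0$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is any fixed number.
\end{ass}

No relation among the four parameters is required. From now on we write
\[
x=\frac12\ln\frac1r,\qquad y=\frac1{mr},\qquad \Psi=\Psi_\epsilon(x,y).
\]

\textbf{Orthogonal accumulation.} To attain $J_\epsilon$, a user needs a nearly unbiased statistic whose norm is \emph{always} at most about $1/\sqrt m$. Clipping or stopping at that radius fails when the covariance has low rank, because $\norm{\bY-\mu}$ is then not concentrated. We instead make each increment orthogonal to the current sum.

Fix $\lambda>0$ and two preliminary estimates $\bc,\bc'$. Call sample $j$ \emph{active} if $\sum_{l<j}\norm{\bX_l}^2\le\lambda m-D^2$. Start from $\bS_0=0$. For active $j$, let $\bP_j$ be the orthogonal projection onto $\operatorname{span}\{\bc,\bS_{j-1}\}^\perp$. For inactive $j$, let $\bP_j=0$. Define
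\begin{equation}\label{eq:T}
\bS_j=\bS_{j-1}+\bP_j\bX_j,\qquad
\bT=\frac1m\sum_{j=1}^m\bP_j(\bX_j-\bc'),\qquad
\rho=\sqrt{\lambda/m}+\norm{\bc-\bc'}.
\end{equation}
Pythagoras' theorem gives $\norm\bT\le\rho$. Each active step discards at most two directions, and these do not depend on $\bc'$. The loss is negligible because the error of $\bc'$ is small in every fixed direction (Lemma \ref{lem:refine}).

\textbf{Sharing users between the two tasks.} When $x$ and $y$ are comparable, we use both inputs of $\mathcal R$ at once. A block of coordinates must be located before it can be refined, so Algorithm \ref{alg:pipe} lets each group refine one block while it locates the next. Superscripts denote blocks.

\begin{algorithm}[h]
\caption{Simultaneous localization and refinement}\label{alg:pipe}
\textbf{Input:} $(B+1)n_1+2Bn_0$ users with $m$ samples each\\
\textbf{Parameters:} a profile; $B$, $n_0$, $n_1$, $\sigma$, $\beta$, $\lambda$
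\begin{algorithmic}[1]
\STATE Pad the samples with zeros to dimension $Bk$, where $k=\lceil d/B\rceil$. Apply a public uniformly random rotation and split the coordinates into $B$ blocks of size $k$.
\FOR{$b=0,\ldots,B$}
\STATE Each user $i$ in a fresh group $\mathcal G_b$ of size $n_1$ releases $(z_i,\bg_i)=\mathcal R(v_i(\bY_i^{b+1}),\bT_i^b/\rho_b)$. Here $\bT_i^b$ and $\rho_b$ come from \eqref{eq:T} on block $b$ with $\bc_b,\bc'_b$. An input that refers to block $0$ or $B+1$ is set to zero.
\IF{$b<B$}
\STATE Compute $\hat\bc_{b+1}$ from the $z_i$ by \eqref{eq:decode}, with $\mathcal K$ the unit ball.
\STATE Run Algorithm \ref{alg:two} twice on block $b+1$, with $n_0$ fresh users each time, to get $\bc_{b+1},\bc'_{b+1}$. Give it the part of the unit ball within $\Delta_0=2\sigma/\beta^2$ of $\hat\bc_{b+1}$.
\ENDIF
\IF{$b\ge1$}
\STATE Set $\hat N_i=z_i-v_i(\bc_{b+1})$, or $\hat N_i=z_i$ if $b=B$.
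\STATE Set $\hat\mu^b=\bc'_b+\frac{\rho_b}{n_1F}\sum_{i\in\mathcal G_b}\alpha(a_{\hat N_i})\bg_i$.
\ENDIF
\ENDFOR
\STATE \textbf{Return} $(\hat\mu^1,\ldots,\hat\mu^B)$, rotated back and projected onto the unit ball of $\mathbb R^d$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sharpub}
Under Assumption \ref{ass:regime}, $n^*(r,\mathcal P_2)\le(1+o(1))\,d\Psi$. The same bound holds for $\mathcal T_p$, with $p\ge2$ fixed, if $mr^{1/(p-1)}\to\infty$.
\end{thm}

Appendix \ref{sec:sharp} gives the proof and the choice of parameters. The converse has the same constant.

\begin{thm}\label{thm:sharplb}
Under Assumption \ref{ass:regime}, $n^*(r,\mathcal P_2)\ge(1-o(1))\,d\Psi$. The same bound holds for $\mathcal P_\infty$ if $m\to\infty$.
\end{thm}

The proof is in Appendix \ref{sec:lower}. Since the classes are nested, Theorems \ref{thm:sharpub} and \ref{thm:sharplb} establish \eqref{eq:main} for $\mathcal P_2$ with arbitrary $m$, for $\mathcal P_\infty$ when $m\to\infty$, and for $\mathcal T_p$ when $mr^{1/(p-1)}\to\infty$. In terms of the risk, we obtain the following.

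\begin{cor}\label{cor:risk}
Let $d\to\infty$, $n\epsilon^2/d\to\infty$ and $\epsilon\le\epsilon_0$. Put $n_c=d\ln m/(2C_\epsilon)$.

(1) If $n\le n_c$, then $\ln R_n(\mathcal P_2)=-(1+o(1))\,2nC_\epsilon/d$.

(2) If $n\ge(1+\delta)n_c$ for a fixed $\delta>0$, then
\[
1-o(1)\le\frac{nmJ_\epsilon}{d}\,R_n(\mathcal P_2)\le1+\frac1\delta+o(1).
\]
In particular, $R_n(\mathcal P_2)=(1+o(1))\,d/(nmJ_\epsilon)$ if $n_c=o(n)$.
\end{cor}

Hence $n_c$ is the sharp form of the condition in \cite{zhao}. With $(1+\delta)n_c$ users the rate $d/(nm\epsilon^2)$ is attained. With $(1-\delta)n_c$ users the risk is at least of order $m^{-(1-\delta)}$, by Theorem \ref{thm:lb}. The last statement of the corollary also applies to $nm$ users with one sample each. So when $n_c=o(n)$, the ratio of the user-level risk to the item-level risk tends to one.

\section{Conclusion}

We have determined, up to a factor $1+o(1)$, how many users high-dimensional mean estimation requires under user-level LDP. The answer is governed by the pairs of Shannon and Fisher information that one private message can carry, and it covers both phases of the problem and the window between them.

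\textbf{Limitations:} The exact results require $d\to\infty$ and bounded $\epsilon$; otherwise we have only Theorems \ref{thm:ub} and \ref{thm:lb}. The decoder \eqref{eq:decode} searches a set of exponential size, and the protocols are interactive. The lower bounds concern Definition \ref{def:dp}, in which each user speaks once. For heavy tails with $mr^{1/(p-1)}$ bounded, the constant remains open.

\appendix

\section{The Two-Stage Estimator}\label{sec:two}

\subsection{Privacy and Moments of the Randomizer}

\begin{lem}\label{lem:rand}
Let $\bu\in\mathbb R^k$ with $\norm\bu\le1$.

(1) $\mathcal R$ is $\epsilon$-LDP in $(v,\bu)$, and $\E\ln q(N)=H$.

(2) $\E[\bg\mid N]=\alpha(a_N)\bu$ and $\E[\norm\bg^2\mid N]\le k+\kappa$.

(3) For the profile $(a_*)$, $\E\bg=\sqrt{J_\epsilon}\,\bu$, $\E\norm\bg^2=k+J_\epsilon$ and $\E\bg\bg^T\preceq(1+J_\epsilon)\mathbf I$.

(4) For every $Q$, there are profiles with $(H,F)$ arbitrarily close to $(H(Q),F(Q))$.
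\end{lem}
\begin{proof}
Given $\tilde\bu$, the density of the output $(z,\bg)$ relative to the product of the uniform and Gaussian laws is
\[
\frac{1+\kappa\one(\ip\bg{\tilde\bu}\ge t_{a_{z-v}})}{1+\kappa\bar a}.
\]
The numerator lies in $[1,e^\epsilon]$ and the denominator does not depend on the input. This proves privacy. Also $\E(1+\kappa a_N)^{-1}=(1+\kappa\bar a)^{-1}$, which gives $\E\ln q(N)=H$.

Given $\tilde\bu$ and $a_N=a$, the part of $\bg$ orthogonal to $\tilde\bu$ is standard Gaussian and independent of $\ip\bg{\tilde\bu}$. The latter has mean $\alpha(a)$. Its density is at most $e^\epsilon\phi$, so its second moment is at most $1+\kappa$. This gives (2). For $0<a<1$ the second moment equals $1+t_a\alpha(a)$. At $a_*$ this is $1+J_\epsilon$, which gives (3).

For (4), choose profiles whose empirical distributions converge weakly to the law proportional to $Q(da)/(1+\kappa a)$. The law of $a_N$ then converges weakly to $Q$.
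\end{proof}

In Algorithm \ref{alg:two}, a first-stage user spends $\ell(\epsilon\wedge1)\le\epsilon$. In the second stage, $\norm{\bX_j-\hat\bc}\le2D\le2m\Delta$. Hence $\norm{\bS_\tau}\le5m\Delta$ and $\norm\bV\le6$ for every dataset, and the algorithm is user-level $\epsilon$-LDP.

\subsection{Analysis of Localization}

\begin{lem}\label{lem:loc}
Assume \eqref{eq:class} and $\mu\in\mathcal K$. Let each of $n$ users send $\ell$ reports at level $\epsilon$. If
\[
\sigma^2\ge\frac2{\beta m}\qquad\text{and}\qquad n\ell(H-4\beta\kappa^2)\ge k\ln\left(1+\frac{2\Delta_0}\sigma\right),
\]
then $\norm{\hat\bc-\mu}\le2\sigma/\beta^2$ except with probability $e^{-n\beta^2/2}+2e^{-n\ell\beta^2\epsilon^2}$.
\end{lem}
\begin{proof}
Call a user good if $\norm{\bY_i-\mu}\le\sigma$. By Chebyshev's inequality, a user is bad with probability at most $\beta/2$. By Hoeffding's inequality, the fraction of bad users is at most $\beta$ except with probability $e^{-n\beta^2/2}$. Condition on such data. The $M=n\ell$ reports are then independent.

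For a report of a user with average $\bY$, let $s(\theta)$ be the probability that $\bY$ and $\theta$ give the same argument to $h$. The uniform shift gives the first bound below, and the bound $\phi\le1/2$ gives the second:
\begin{equation}\label{eq:collide}
1-s(\theta)\le\frac{\beta\norm{\bY-\theta}}\sigma,\qquad s(\theta)\le\frac\sigma{\beta\norm{\bY-\theta}}.
\end{equation}
If the arguments agree, then $z-v(\theta)=N$. Otherwise $z-v(\theta)$ is uniform on $\mathbb Z_L$. Under the uniform law, $q$ has mean $1$ and variance at most $\kappa^2/4$. By Lemma \ref{lem:kl}, $\ln q$ has mean at least $-\epsilon^2/8$ under that law, and $H\le\epsilon^2/8$. Therefore
\begin{equation}\label{eq:score}
\E\ln q(z-v(\theta))\ge H-(1-s(\theta))\frac{\epsilon^2}4,\qquad
\E\,q(z-v(\theta))\le1+s(\theta)\frac{\kappa^2}4 .
\end{equation}

Take $\theta^*\in\mathcal K_\sigma$ within $\sigma$ of $\mu$. By \eqref{eq:collide}, the average of $1-s(\theta^*)$ over the reports is at most $3\beta$. Each summand in \eqref{eq:decode} lies in an interval of length $\epsilon$. By \eqref{eq:score} and Hoeffding's inequality, the sum at $\theta^*$ is at least $M(H-2\beta\epsilon^2)$ except with probability $e^{-2M\beta^2\epsilon^2}$.

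Now let $\norm{\theta-\mu}>2\sigma/\beta^2$. Good users have $s(\theta)\le\beta$, so the average of $s(\theta)$ is at most $2\beta$. By \eqref{eq:score} and Markov's inequality, the sum at $\theta$ reaches $M(H-2\beta\epsilon^2)$ with probability at most $\exp[M(\beta\kappa^2/2-H+2\beta\epsilon^2)]$. A volume comparison gives $|\mathcal K_\sigma|\le(1+2\Delta_0/\sigma)^k\le e^{M(H-4\beta\kappa^2)}$. Since $\kappa\ge\epsilon$, the union over all such $\theta$ has probability at most $e^{-M\beta\epsilon^2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ub}}

The next lemma also bounds the error in each fixed direction, which is needed in Appendix \ref{sec:sharp}.

\begin{lem}\label{lem:two}
Assume \eqref{eq:class}, $\mu\in\mathcal K$ and $n\epsilon_k\ge300k$. Put $\Gamma=1/m+D^2/m^2+\Delta_0^2e^{-n\epsilon_k/(120k)}$. There is an event $E$ with $\Prob(E^c)\le3e^{-cn(\epsilon^2\wedge1)}$ such that the output of Algorithm \ref{alg:two} satisfies
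\[
\E[\norm{\tilde\mu-\mu}^2\one_E]\lesssim\frac{\Gamma k}{n\epsilon_k},\qquad
\sup_{\norm\bu=1}\E[\ip\bu{\tilde\mu-\mu}^2\one_E]\lesssim\frac{\Gamma}{n(\epsilon^2\wedge1)}.
\]
\end{lem}
\begin{proof}
Let $\bar\epsilon=\epsilon\wedge1$. At level $\bar\epsilon$, the profile $(0,1)$ has $H\ge\frac12\tanh^2(\bar\epsilon/2)\ge\bar\epsilon^2/10$ by Pinsker's inequality. Also $(e^{\bar\epsilon}-1)^2\le3\bar\epsilon^2$, $\ell\bar\epsilon^2\ge\epsilon_k/2$ and $\lfloor n/2\rfloor\ge n/3$. So the left side of the second condition in Lemma \ref{lem:loc} is at least $n\epsilon_k/120$. Its right side is at most $k\ln3+n\epsilon_k/240$, which is smaller. Thus $E=\{\norm{\hat\bc-\mu}\le\Delta\}$ has the stated probability.

Condition on a first stage in $E$, and let $\varrho=\E\tau/m$. Kolmogorov's maximal inequality gives
\[
\Prob\Big(\max_{j\le m}\norm{\bS_j-j(\mu-\hat\bc)}>2m\Delta\Big)\le\frac1{4m\Delta^2}\le\frac14 .
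\]
Outside this event $\tau=m$, so $\varrho\ge3/4$. The event $\{\tau\ge j\}$ is independent of $\bX_j$. Hence $\E\bV=(\mathbf v,\varrho)$ with $\mathbf v=\varrho(\mu-\hat\bc)/\Delta$. With $\check\varrho=\hat\varrho\vee\frac12$,
\[
\tilde\mu-\mu=\frac{\Delta(\hat{\mathbf v}-\mathbf v)+(\varrho-\check\varrho)(\mu-\hat\bc)}{\check\varrho},\qquad
|\check\varrho-\varrho|\le|\hat\varrho-\varrho|.
\]
It follows that $|\ip\bu{\tilde\mu-\mu}|\le2\Delta(|\ip\bu{\hat{\mathbf v}-\mathbf v}|+|\hat\varrho-\varrho|)$, and likewise for the norm. By Lemma \ref{lem:rand}(3), $(\hat{\mathbf v},\hat\varrho)$ is unbiased. Its total variance is $O((1+k/J_\epsilon)/n)$, and its variance in each direction is $O((1+1/J_\epsilon)/n)$. The bounds $\Delta^2\lesssim\Gamma$ and $J_\epsilon\gtrsim\epsilon^2\wedge\epsilon$ complete the proof.
\end{proof}

We now prove the theorem. If $n\epsilon_d<300d$, the estimate $0$ suffices. Otherwise run Algorithm \ref{alg:two} with $\mathcal K$ the unit ball and $\Delta_0=1$, and project the output onto that ball. The event $E^c$ contributes at most $4\Prob(E^c)$, and $\epsilon^2\wedge1\ge\epsilon_d/d$. For $\mathcal P_2$ take $D=1$. For $\mathcal T_p$, replacing samples of norm above $D$ by zero gives \eqref{eq:class} and moves the mean by at most $D^{1-p}$. With $D=(nm^2\epsilon_d/d)^{1/(2p)}$, both $D^{2-2p}$ and $D^2d/(nm^2\epsilon_d)$ equal $(d/(nm^2\epsilon_d))^{1-1/p}$. \qed

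\section{The Exact Upper Bound}\label{sec:sharp}

Fix an integer $B\ge2$ and put $\eta=1/B$. It suffices to prove the theorem along subsequences on which $y/x$ converges in $[0,\infty]$. In this appendix, hidden constants and $c'>0$ may depend on $\eta$, $\epsilon_0$ and this limit. They never depend on the distribution of the samples. Inequalities are asserted for all sufficiently late terms of the sequence. By Proposition \ref{prop:facts}, $\Psi$ is of order $(x+y)/\epsilon^2$.

We assume \eqref{eq:class} with either $D=1$ or $D^2/m\to0$, and we show that
\begin{equation}\label{eq:goal}
(1+o(1))\big[(1+\eta)^4+2\eta\big]d\Psi\ \text{ users achieve risk at most }\ (1+o(1))\frac r{1+\eta}.
\end{equation}
Since $B$ is arbitrary, this proves Theorem \ref{thm:sharpub} for $\mathcal P_2$. For $\mathcal T_p$, truncate at $D=(mr^{-1/(p-1)})^{1/4}$. The hypothesis gives $D^2/m\to0$ and a truncation bias $D^{1-p}=o(\sqrt r)$, so \eqref{eq:goal} suffices there too. Final outputs are projected onto the unit ball. Events of probability $o(r)$ therefore contribute $o(r)$ to the risk.

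\subsection{Preliminary Estimates}

Let $k$ be $d$ or $\lceil d/B\rceil$, so that $k\to\infty$. Put
\[
n_0=\lceil\eta k\Psi\rceil,\qquad n_1=\lceil(1+\eta)^3k\Psi\rceil .
\]
Then $n_0(\epsilon^2\wedge1)/k\gtrsim x+y\to\infty$, and $D^2/m^2\le1/m=ry$. Suppose $\mu\in\mathcal K$ and
\begin{equation}\label{eq:radius}
\Delta_0^2e^{-n_0\epsilon_k/(120k)}=o(r).
\end{equation}
By Lemma \ref{lem:two}, Algorithm \ref{alg:two} with $n_0$ users returns an estimate $\bc$, with an event $E$, such that
\begin{equation}\label{eq:pilot}
\begin{gathered}
\Prob(E^c)\le3e^{-c'kx}=o(r),\qquad
\E[\norm{\bc-\mu}^2\one_E]\lesssim\frac{r(y+1)}{x+y}\le r,\\
\sup_{\norm\bu=1}\E[\ip\bu{\bc-\mu}^2\one_E]\lesssim\frac rk .
\end{gathered}
\end{equation}
If $y/x\to\infty$, then \eqref{eq:radius} holds with $\Delta_0=1$. Otherwise we first apply the following lemma.

\begin{lem}\label{lem:rate}
Suppose $y=O(x)$ and the profile satisfies $x/H\le(1+\eta)\Psi$. Let $\sigma=x^4\sqrt r$. For a small enough constant $\beta$, localization in the unit ball with one report from each of $n_1$ users has error at most $\Delta_0=2\sigma/\beta^2$, except with probability $o(r)$. This $\Delta_0$ satisfies \eqref{eq:radius}.
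\end{lem}
\begin{proof}
The assumptions give $H\gtrsim\epsilon^2$. So a constant $\beta$ ensures $H-4\beta\kappa^2\ge H/(1+\eta)$, and then
\[
n_1(H-4\beta\kappa^2)\ge(1+\eta)kx\ge k\ln(1+2/\sigma).
\]
Also $m\sigma^2=x^8/y\to\infty$. Lemma \ref{lem:loc} bounds the failure probability by $3e^{-c'kx}=o(r)$. The left side of \eqref{eq:radius} is $O(x^8re^{-c'x})=o(r)$.
\end{proof}

\subsection{Analysis of Orthogonal Accumulation}

We first verify that $\norm\bT\le\rho$ for every dataset. The active samples form an initial segment, and their squared norms sum to at most $\lambda m$. Since $\bP_j\bX_j\perp\bS_{j-1}$, we have $\norm{\bS_m}^2\le\lambda m$. Since $\bP_j\bc=0$,
\[
\bT=\frac{\bS_m}m+\frac1m\sum_j\bP_j(\bc-\bc'),
\]
and the bound follows. Thus $\bT/\rho$ is always a valid input to $\mathcal R$, and all protocols below are user-level $\epsilon$-LDP.

Let $\psi$ be the probability that a user has an inactive sample. If $D=1$ and $\lambda\ge1$, then $\psi=0$. If $D^2/m\to0$ and $\E\norm\bX^2\le\lambda-\zeta$ for a fixed $\zeta>0$, then $\Var(\norm\bX^2)\le D^2$ and Chebyshev's inequality gives
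\begin{equation}\label{eq:inactive}
\psi\le\frac{D^2/m}{(\zeta-D^2/m)^2}\to0 .
\end{equation}

\begin{lem}\label{lem:refine}
Let $y\to\infty$ and let $\lambda$ be fixed. Let $(\bc,E)$ and $(\bc',E')$ be independent, each satisfying the two moment bounds in \eqref{eq:pilot}. Let $n_1$ fresh users apply $\mathcal R$ with vector inputs $\bT_i/\rho$ and arbitrary symbols, and put
\[
\mu^\circ=\bc'+\frac\rho{n_1F}\sum_i\alpha(a_{N_i})\bg_i .
\]
Then $\E[\rho^2\one_{E\cap E'}]\le(1+o(1))\lambda/m$, and
\[
\E[\norm{\mu^\circ-\mu}^2\one_{E\cap E'}]\le(1+o(1))\frac{\lambda k}{mn_1F}+O\big(r(\psi+1/k)\big).
\]
\end{lem}
\begin{proof}
By Minkowski's inequality, $\E[\rho^2\one_{E\cap E'}]\le(\sqrt{\lambda/m}+O(\sqrt r))^2$. The first claim follows because $mr=1/y\to0$.

Condition on the two preliminary estimates and their events. The variable $N_i$ is independent of $\bT_i$. By Lemma \ref{lem:rand}(2), $\mu^\circ$ has mean $\bc'+\E\bT$ and total variance at most $\rho^2(k+\kappa)/(n_1F)$. This gives the main term.

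The matrix $\bP_j$ is a function of $\bc,\bX_1,\ldots,\bX_{j-1}$. Hence the bias is
\[
\bc'+\E\bT-\mu=\Big(\mathbf I-\frac1m\sum_j\E\bP_j\Big)(\bc'-\mu)=(\psi'\mathbf I+\mathbf M)(\bc'-\mu).
\]
Here $\psi'\le\psi$ is the expected fraction of inactive samples, and $\mathbf M=\frac1m\sum_j\E[\one(j\text{ active})(\mathbf I-\bP_j)]$. The matrix $\mathbf M$ is positive semidefinite with trace at most $2$. It depends on $\bc$ only, so it is independent of $(\bc',E')$. Expanding in its eigenbasis and using the last bound in \eqref{eq:pilot},
\[
\E[\norm{\mathbf M(\bc'-\mu)}^2\one_{E'}\mid\bc]\lesssim\tr(\mathbf M^2)\,\frac rk\le\frac{4r}k .
\]
The term $\psi'(\bc'-\mu)$ contributes $O(\psi r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharpub}}

We prove \eqref{eq:goal} in three cases.

\emph{1) Localization dominates ($y/x\to0$).} Take $k=d$ and a profile with $H\ge C_\epsilon/(1+\eta)$. Then $x/H\le(1+\eta)\Psi$. Apply Lemma \ref{lem:rate}, and then run Algorithm \ref{alg:two} once, on the part of the unit ball within $\Delta_0$ of $\hat\bc$. By \eqref{eq:pilot} the risk is $o(r)$. This uses $n_1+n_0$ users.

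\emph{2) Refinement dominates ($y/x\to\infty$).} Take $k=d$, $\lambda=1+\eta$ and the profile $(a_*)$. Obtain $\bc,\bc'$ from two runs of Algorithm \ref{alg:two} with $\Delta_0=1$. Here $N_i=0$, so the server can compute $\mu^\circ$. We have $\psi\to0$ and $n_1F=n_1J_\epsilon\ge(1+\eta)^2dy$. Lemma \ref{lem:refine} bounds the risk by $(1+o(1))r/(1+\eta)$. This uses $n_1+2n_0$ users.

\emph{3) The transition window ($y/x$ has a finite positive limit).} By Lemma \ref{lem:rand}(4), choose a profile with
\[
(x/H)\vee(y/F)\le(1+\eta)\Psi .
\]
Then $J_\epsilon/F=O(1)$ and $n_1F\ge(1+\eta)^2ky$. Run Algorithm \ref{alg:pipe} with $\lambda=(1+\eta)/B$ and with $\sigma,\beta$ from Lemma \ref{lem:rate}. The number of users, $(B+1)n_1+2Bn_0$, is as in \eqref{eq:goal}. In this case $m=1/(ry)\to\infty$, so $D^2/m\to0$ even when $D=1$.

Given the rotation, each block satisfies \eqref{eq:class}. Let $E_b$ be the event that localization of block $b$ succeeds and that the events of Lemma \ref{lem:two} hold for both $\bc_b$ and $\bc'_b$. Then $\Prob(E_b^c)=o(r)$. Given the rotation and a successful localization, the two runs are independent and satisfy \eqref{eq:pilot}. Let $\mu^{\circ b}$ be $\hat\mu^b$ with each $\hat N_i$ replaced by $N_i$.

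\textbf{Error with the true $N_i$.} For a fixed unit vector, the squared norm of one block of its random rotation has law $\mathrm{Beta}(k/2,(B-1)k/2)$. This has mean $1/B$ and variance at most $1/d$. By Minkowski's inequality, $\E_\bX\norm{\bX^b}^2$, as a function of the rotation, has mean at most $1/B$ and variance at most $1/d$. So it is at most $(1+\eta/2)/B$ with probability $1-o(1)$. By \eqref{eq:inactive}, the average of $\psi$ over the rotation tends to zero. Lemma \ref{lem:refine} now gives
\begin{equation}\label{eq:oracle}
\sum_{b=1}^B\E[\norm{\mu^{\circ b}-\mu^b}^2\one_{E_b}]\le(1+o(1))\frac{(1+\eta)k}{mn_1F}+o(r)\le(1+o(1))\frac r{1+\eta}.
\end{equation}

\textbf{Effect of errors in $\hat N_i$.} There are none for $b=B$. Fix $1\le b<B$ and the rotation, and let $\varphi_b$ be the fraction of $i\in\mathcal G_b$ with $\hat N_i\ne N_i$.

The vectors $\bg_i$, $i\in\mathcal G_b$, are used only in the formula for $\hat\mu^b$. Condition on all samples, all hashes, all $N_i$, and all runs of Algorithm \ref{alg:two}. This fixes $\rho_b$ and every $\hat N_i$. The $\bg_i$ remain independent, with means of norm at most $\sqrt{J_\epsilon}$ and second moments at most $k+\kappa$. Since $0\le\alpha\le\sqrt{J_\epsilon}$, the conditional mean of $\norm{\hat\mu^b-\mu^{\circ b}}^2$ is at most
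\begin{equation}\label{eq:diff}
\frac{\rho_b^2}{F^2}\left(J_\epsilon^2\varphi_b^2+\frac{J_\epsilon(k+\kappa)\varphi_b}{n_1}\right)\lesssim\rho_b^2\varphi_b .
\end{equation}

Let $t=x^2\sqrt r$, so that $2\beta t/\sigma\le x^{-2}$. If $\hat N_i\ne N_i$, then $\bY_i^{b+1}$ and $\bc_{b+1}$ give different arguments to $h_i$. At least one of the following must then hold:
\begin{itemize}
\item[(a)] $\beta\ip{\bw_i}{\bY_i^{b+1}}/\sigma+U_i$ is within $x^{-2}$ of an integer;
\item[(b)] $|\ip{\bw_i}{\bY_i^{b+1}-\mu^{b+1}}|>t$;
\item[(c)] $|\ip{\bw_i}{\bc_{b+1}-\mu^{b+1}}|>t$.
\end{itemize}
Event (a) has probability $2x^{-2}$. Event (b) has probability at most $1/(mt^2)=y/x^4$. In (c), the estimate $\bc_{b+1}$ depends on the $\bw_i$, so we use a uniform bound. Let $\mathbf W$ be the $n_1\times k$ matrix with rows $\bw_i$. The fraction of users satisfying (c) is at most
\[
\frac{\norm{\mathbf W}_{\rm op}^2\norm{\bc_{b+1}-\mu^{b+1}}^2}{n_1t^2}.
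\]
The bounds \eqref{eq:pilot} hold conditionally on $\mathbf W$ and a successful localization. Also $\E\norm{\mathbf W}_{\rm op}^2\lesssim n_1+k\lesssim n_1$, by the standard bound for Gaussian matrices. So on $E_{b+1}$ this fraction has expectation $O(r/t^2)=O(x^{-4})$. Altogether, $\E[\varphi_b\one_{E_{b+1}}]=O(x^{-2})$.

The pair $(\varphi_b,E_{b+1})$ is determined by the samples, hashes and $N_i$ of $\mathcal G_b$, together with the samples and randomness of the two runs on block $b+1$. The pair $(\rho_b,E_b)$ is determined in the same way by $\mathcal G_{b-1}$ and the runs on block $b$. The two pairs are therefore independent given the rotation. By \eqref{eq:diff} and Lemma \ref{lem:refine},
\[
\E[\norm{\hat\mu^b-\mu^{\circ b}}^2\one_{E_b\cap E_{b+1}}]\lesssim\frac1{mx^2}=\frac{ry}{x^2}=o(r).
\]
Combining this with \eqref{eq:oracle} by Minkowski's inequality on $\bigcap_bE_b$ proves \eqref{eq:goal}. \qed

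\section{Lower Bounds}\label{sec:lower}

Fix $\eta\in(0,1/2]$ and put $h=\eta/\sqrt d$. Let $\theta$ have independent coordinates with density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$, so that $\norm\theta\le\eta$. We use two families $p_\theta$, both with mean $\theta$.

\emph{Cube family.} The coordinates of $\bX$ are independent and take the values $\pm d^{-1/2}$. This family lies in $\mathcal P_\infty$.

\emph{Ball family.} $\bX=\theta+(1-\eta)\bV$, where $\bV$ has density proportional to $(1-\norm{\mathbf v}^2)_+^s$ and $s=2+\sqrt d$. This family lies in $\mathcal P_2$.

Let $\bxi=(md)^{-1/2}\sum_{j=1}^m\nabla_\theta\ln p_\theta(\bX_j)$ be the normalized score of one user.

\subsection{The Score of a User}

\begin{lem}\label{lem:scores}
Let $\theta\in[-h,h]^d$ and $\norm\bu=1$.

(1) For the cube family, $\ln\E e^{t\ip\bu\bxi}\le t^2$ for all $t$.

(2) There is a coupling with $\E(\ip\bu\bxi-G)^2\le\omega^2$, where $\omega\le2\eta+o(1)$ does not depend on $\theta$ or $\bu$. For the ball family the limit is $d\to\infty$, uniformly in $m$. For the cube family it is $m\to\infty$, uniformly in $d$.
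\end{lem}
\begin{proof}
In the cube family, the coordinates $\xi_l=m^{-1/2}\sum_j\sqrt d\,(X_{jl}-\theta_l)/(1-d\theta_l^2)$ are independent and centered, and $d\theta_l^2\le\eta^2\le1/4$. Hoeffding's lemma gives (1). Each $\xi_l$ is a standardized binomial variable with success probability in $[1/4,3/4]$, multiplied by $(1-d\theta_l^2)^{-1/2}\in[1,1+\eta]$. As $m\to\infty$, along any sequence of such probabilities, the standardized variable converges to $G$ in law and in second moment, hence in quadratic Wasserstein distance. Couple the coordinates independently. The coupling errors are independent and centered, which gives (2) for every $\bu$.

In the ball family, the score of one sample is $\Lambda\mathbf U/(1-\eta)$. Here $\mathbf U$ is uniform on the sphere and independent of $\Lambda=2s\norm\bV/(1-\norm\bV^2)$. Since $\norm\bV^2\sim\mathrm{Beta}(d/2,s+1)$,
\[
\E\Lambda^2=\frac{s\,d(d+2s)}{s-1},\qquad \E\Lambda\ge\E[\Lambda\norm\bV]=d .
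\]
Hence $\Lambda/d\to1$ in $L^2$. Let $\chi$ be an independent chi variable with $d$ degrees of freedom. Then $\chi\mathbf U$ is standard Gaussian, and
\[
\E\ip{\bu}{\Lambda\mathbf U/\sqrt d-\chi\mathbf U}^2=\E(\Lambda/d-\chi/\sqrt d)^2\to0 .
\]
Couple the $m$ samples independently. The errors are centered, so their normalized sum has the same second moment. Finally, $(1-\eta)^{-1}-1\le2\eta$.
\end{proof}

\subsection{A Joint Information Bound}

\begin{lem}\label{lem:joint}
Suppose a protocol with $n$ users has risk at most $r$ on one of the two families. Then there is a distribution $Q$ on $[0,1]$ such that
\[
nH(Q)\ge\frac d2\ln\frac{\eta^2}{2\pi er},\qquad
n\big(\sqrt{F(Q)}+\kappa\omega\big)^2\ge\frac dm\left(\frac1r-\frac{\pi^2}{\eta^2}\right).
\]
For the cube family, the left side of the second inequality may be replaced by $4n(\epsilon^2\wedge\epsilon)$.
\end{lem}
\begin{proof}
Given the history, the laws of $\bZ_i$ for different datasets $\mathbf x$ have a jointly measurable density relative to any one of them. Divide this density by its essential infimum over $\mathbf x$, taken with respect to counting or Lebesgue measure according to the family. By privacy, the law of $\bZ_i$ becomes $f_i(\mathbf z,\mathbf x)\nu_i(d\mathbf z)$ with $1\le f_i\le1+\kappa$ almost everywhere. Both $f_i$ and $\nu_i$ may depend on the history. Define
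\[
W_i(\theta)=\int f_i(\bZ_i,\mathbf x)\,p_\theta^{\otimes m}(d\mathbf x)=:1+\kappa A_i .
\]
The likelihood of the transcript is $\prod_iW_i(\theta)$. Each factor lies in $[1,e^\epsilon]$ and is continuously differentiable with bounded gradient, which justifies the differentiations below. Let $Q_i$ be the law of $A_i\in[0,1]$ under the joint distribution of $\theta$ and the transcript, and let $Q=\frac1n\sum_iQ_i$.

\textbf{Shannon information.} Let $\bar W_i$ be the integral of $W_i(\cdot)$ against the posterior of $\theta$ given $\bZ_{1:i-1}$. Observing $\bZ_i$ multiplies that posterior by $W_i/\bar W_i$. Hence $\E[1/W_i\mid\bZ_{1:i}]=1/\bar W_i$. By the chain rule, Jensen's inequality and the concavity of $H$,
\[
I(\theta;\bZ_{1:n})=\sum_i\E\ln\frac{W_i}{\bar W_i}\le\sum_i\Big(\E\ln W_i+\ln\E\frac1{W_i}\Big)=\sum_iH(Q_i)\le nH(Q).
\]
The prior density is at most $h^{-d}$, so its entropy is at least $d\ln h$. Gaussians maximize entropy for a given second moment, so the conditional entropy of $\theta$ given the transcript is at most $\frac d2\ln(2\pi er/d)$. This proves the first inequality.

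\textbf{Fisher information.} Given $\theta$, the vectors $\nabla\ln W_i$ are martingale differences. So the Fisher information matrix $\mathcal I$ of the transcript satisfies $\E\tr\mathcal I=\sum_i\E\norm{\nabla\ln W_i}^2$. The van Trees inequality \cite{gl}, for a smooth prior that vanishes on the boundary of the cube, states that
\[
\E\norm{\hat\theta-\theta}^2\ge\frac{d^2}{\E\tr\mathcal I+\mathcal I_0},
\]
where $\mathcal I_0$ is the trace of the Fisher information of the prior. Here $\mathcal I_0=d\pi^2/h^2$. Therefore
\begin{equation}\label{eq:vt}
\sum_i\E\norm{\nabla\ln W_i}^2\ge d^2\left(\frac1r-\frac{\pi^2}{\eta^2}\right).
\end{equation}

Fix the transcript, $\theta$ and a unit vector $\bu$. Write $f_i=1+\kappa g$, where $g\in[0,1]$ is a function of a fresh dataset from $p_\theta^{\otimes m}$ and has mean $a=A_i$. For $0<a<1$ and any coupling with $G$,
\[
\E[gG]\le\E(G-t_a)_++t_aa=\phi(t_a).
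\]
For $a\in\{0,1\}$, both $\E[gG]$ and $\phi(t_a)$ vanish. By Lemma \ref{lem:scores}(2),
\[
\ip\bu{\nabla W_i}=\kappa\sqrt{md}\;\E[g\ip\bu\bxi]\le\kappa\sqrt{md}\,(\phi(t_a)+\omega).
\]
Thus $\norm{\nabla\ln W_i}\le\sqrt{md}\,(\alpha(A_i)+\kappa\omega)$. By Minkowski's inequality, the left side of \eqref{eq:vt} is at most $nmd(\sqrt{F(Q)}+\kappa\omega)^2$. This proves the second inequality.

For the last claim, note that $\ip\bu{\nabla\ln W_i}/\sqrt{md}$ is the mean of $\ip\bu\bxi$ under the law with density $f_i/W_i$ relative to $p_\theta^{\otimes m}$. By Lemma \ref{lem:kl}, that law has divergence $K\le\epsilon^2\wedge\epsilon$ from $p_\theta^{\otimes m}$. The Donsker--Varadhan inequality and Lemma \ref{lem:scores}(1) bound the mean by $\inf_{t>0}(K+t^2)/t=2\sqrt K$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lb} and \ref{thm:sharplb} and Corollary \ref{cor:risk}}

\textbf{Theorem \ref{thm:lb}.} Apply Lemma \ref{lem:joint} to the cube family with $\eta=1/2$, and use $H(Q)\le C_\epsilon$. Every achievable risk $r$ satisfies
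\[
r\ge\frac{e^{-2nC_\epsilon/d}}{8\pi e}\qquad\text{and}\qquad r\ge\frac1{4nm(\epsilon^2\wedge\epsilon)/d+4\pi^2}.
\]
These two bounds give the theorem. \qed

\textbf{Theorem \ref{thm:sharplb}.} Fix $\eta$. Use the ball family for $\mathcal P_2$ and the cube family for $\mathcal P_\infty$. Eventually $\omega\le3\eta$. Since $F(Q)\le J_\epsilon$ and $\kappa=O(\sqrt{J_\epsilon})$ for $\epsilon\le\epsilon_0$,
\[
\big(\sqrt{F(Q)}+\kappa\omega\big)^2\le F(Q)+\delta J_\epsilon,
\]
where $\delta$ is $\eta$ times a constant that depends only on $\epsilon_0$. Let $Q'$ be the mixture of $Q$ and the point mass at $a_*$, with weights $1/(1+\delta)$ and $\delta/(1+\delta)$. Lemma \ref{lem:joint}, the concavity of $H$ and the linearity of $F$ give
\[
(1+\delta)nH(Q')\ge(1-o(1))\,dx,\qquad(1+\delta)nF(Q')\ge(1-o(1))\,dy .
\]
By \eqref{eq:psi}, $(1+\delta)n\ge(1-o(1))\,d\Psi$. Now let $\eta\to0$. \qed

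\textbf{Corollary \ref{cor:risk}.} We combine \eqref{eq:main} with Proposition \ref{prop:facts}(2). Fix $\lambda>0$.

For (1), take $r=e^{-2\lambda nC_\epsilon/d}$, so that $r\to0$ and $dx/C_\epsilon=\lambda n$. If $\lambda>1$, then eventually $n^*(r)>n$. If $\lambda<1$, then $y\le1$, so $dy/J_\epsilon=o(n)$ and eventually $n^*(r)\le n$.

For (2), take $r=\lambda d/(nmJ_\epsilon)$, so that $r\to0$, $dy/J_\epsilon=n/\lambda$ and $dx/C_\epsilon=n_c+o(n)$. Eventually $n^*(r)>n$ if $\lambda<1$, and $n^*(r)\le n$ if $\lambda>1+1/\delta$. \qed

\section{Auxiliary Results}\label{sec:aux}

\begin{lem}\label{lem:kl}
If $\ln(dP/dP')$ lies in an interval of length $\epsilon$, then $D_{KL}(P\|P')\le\epsilon\wedge(\epsilon^2/8)$.
\end{lem}
\begin{proof}
Let $Z=\ln(dP/dP')$. Since $\E_Pe^{-Z}=1$, the interval contains zero, so $Z\le\epsilon$. Hoeffding's lemma gives $0=\ln\E_Pe^{-Z}\le-\E_PZ+\epsilon^2/8$.
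\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:facts}]
(1) Let $V=1/(1+\kappa A)\in[e^{-\epsilon},1]$. By convexity, $-\ln V\le\gamma(1-V)$, with equality at the endpoints. Hence
\[
H(Q)\le\gamma(1-\E V)+\ln\E V\le\gamma-1-\ln\gamma .
\]
Equality holds for the law $Q_C$ on $\{0,1\}$ with $\E V=1/\gamma$, which exists because $1\le\gamma\le e^\epsilon$. The quantity $H(Q)$ is the divergence of $Q$ from the law proportional to $Q(da)/(1+\kappa a)$. So Lemma \ref{lem:kl} gives $C_\epsilon\le\epsilon^2\wedge\epsilon$.

As a function of $t=t_a$, $\alpha$ is positive, vanishes at $\pm\infty$, and has derivative $\alpha(\alpha-t)$. At its maximum $\alpha=t$, which rearranges to $t=\kappa\E(G-t)_+$. The root is unique because the right side decreases. Next, $\alpha(1/2)^2=\frac2\pi\tanh^2(\epsilon/2)$. For large $\epsilon$, the inequality $\phi(t_a)\ge at_a$ gives $\alpha(1/\kappa)\ge t_{1/\kappa}/2\gtrsim\sqrt\epsilon$. Thus $J_\epsilon\gtrsim\epsilon^2\wedge\epsilon$. Both constants are positive and continuous in $\epsilon$, and as $\epsilon\to0$,
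\begin{equation}\label{eq:small}
C_\epsilon=\frac{\epsilon^2}8+O(\epsilon^3),\qquad J_\epsilon=\frac{\epsilon^2}{2\pi}+O(\epsilon^3).
\end{equation}

(2) The lower bound follows from (1). For the upper bound, mix $Q_C$ and the point mass at $a_*$ with weights proportional to $x/C_\epsilon$ and $y/J_\epsilon$, and use the concavity of $H$.

(3) The upper estimate follows from (2) and \eqref{eq:small}. Uniformly in $Q$,
\[
8H(Q)=4\epsilon^2\Var A+O(\epsilon^3),\qquad 2\pi F(Q)=\epsilon^2\,\E e^{-t_A^2}+O(\epsilon^3).
\]
A centered square of half-side $|t_a|$ lies in the disc of radius $\sqrt2|t_a|$. Comparing their Gaussian measures gives $(1-2a)^2\le1-e^{-t_a^2}$. Since $4\Var A\le\E(1-2A)^2$, we get $8H+2\pi F\le\epsilon^2+O(\epsilon^3)$. The lower estimate follows from
\[
\frac xH\vee\frac yF\ge\frac{8x+2\pi y}{8H+2\pi F}.
\]

Finally, $(\gamma-1)/\kappa=\frac12-\frac\epsilon6+O(\epsilon^2)$, whereas $a_*=\frac12-\frac\epsilon{2\pi}+O(\epsilon^2)$. So for small $\epsilon$, the two components of the mixture in (2) have different values of $\E V$. By strict concavity of the logarithm, this mixture has $x/H<x/C_\epsilon+y/J_\epsilon=y/F$. Moving a little more weight to $a_*$ makes both ratios smaller than $x/C_\epsilon+y/J_\epsilon$.
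\end{proof}

\end{document}
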